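\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\dom}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact Minimax Risk for Wasserstein Temporal Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Wasserstein temporal gradient of a time-varying distribution can be estimated at the same rate as the derivative of a real-valued regression function. We ask whether the two problems are equally hard, and how efficient the usual difference quotient is. For distributions on the real line we find the asymptotic minimax risk at a fixed time, with its constant in closed form. In contrast to the real-valued case, a linear estimator attains it. For distributions on an interval of length $D$ with Fr\'echet variance at most $\sigma^2$, nonlinear estimators save a fraction of the risk of exact order $\sigma/D$. The reason is a sharp bound on the effective rank of a random quantile function. On the line, a centered difference of Epanechnikov local Fr\'echet fits is exactly minimax under a pointwise smoothness condition, and within $0.26\%$ of minimax under a second derivative bound. Under that bound, the forward difference in current use needs $21/8$ times as many distributions.

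\medskip
\noindent\textit{Key words and phrases}: Local Fr\'echet regression, Minimax constant, Effective rank, Fuller's problem, Derivative estimation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Rates of convergence for regression with distributional and other metric space responses have received much attention \citep{pm19,schotz,zm23,ik26}. For a flow of one-dimensional distributions, such as yearly distributions of income or of age at death, \citet{cm21} studied the time derivative of the conditional Fr\'echet mean, which they called the Wasserstein temporal gradient. They estimate it by a forward difference of local Fr\'echet fits, with step equal to the bandwidth and, in their applications, the Epanechnikov kernel. The error is of order $n^{-1/5}$, as for real-valued responses. Minimax rates have since been found for velocity fields observed through snapshots \citep{ybm26} and for barycenters of sampled distributions \citep{bhp26}. These results leave the constants unspecified, so they do not say how much of the information in a sample the difference quotient extracts.

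For real-valued responses, the constant under pointwise squared error is a well-known difficulty. The best linear estimators are understood \citep{sy78,fan93,fggbe97,zhao97}, and under a second derivative bound their kernels are related to the control problem of \citet{fuller}; see \citet{leonov}. In Gaussian models their risk is within a factor $1.25$ of the minimax risk \citep{ih85,dl91}. They are not minimax, however, because a small nonlinear correction improves on them \citep{ss82}.

Our aim is to show that the constant can be determined when the responses are distributions. Suppose that the second time derivative of the quantile function is bounded by $M$ in the sense of \citet{cm21}, that the conditional Fr\'echet variance is at most $\sigma^2$, and that the design density at the time of interest is $f$. We prove that the minimax mean squared error for the gradient, based on $n$ distributions on the real line, is asymptotic to
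\begin{equation}\label{eq:headline}
\frac35\left(\frac{2}{3I}\right)^{2/5}M^{6/5}\left(\frac{\sigma^2}{nf}\right)^{2/5},
\qquad I=\frac4{15}+\frac{\sqrt{111+\sqrt{33}}}{40}.
\end{equation}
On an interval of length $D$, with a covariance that is Lipschitz in time, the minimax risk lies asymptotically between $1-7\sigma/D$ and $1-c_0\sigma/D$ times \eqref{eq:headline}, for an absolute constant $c_0>0$. This remains true when each distribution is seen through $m\gg n^{2/5}$ observations. The rate theorem of \citet{cm21} calls for $m\gtrsim n^{6/5}$ with their general distribution estimator, and for $m\gtrsim n^{3/5}$ when the densities are regular.

The lower bound combines the hardest subproblems of \citet{dl91} with the fact that linear shrinkage is nearly optimal on a high-dimensional sphere \citep{stein56,pinsker,beran}. The distributional problem enters through the number of dimensions available. Quantile functions are monotone, and we show that this limits the effective rank of their covariance to the order $D/\sigma$, which is attained. A Hilbert space version of the correction of \citet{ss82} turns this limit into a matching reduction of the risk.

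Section~\ref{sec:prelim} sets up the minimax problem. Section~\ref{sec:est} contains the estimators and the theorems, and Section~\ref{sec:impl} compares the estimators.

\section{Preliminaries}\label{sec:prelim}

\subsection{Wasserstein Temporal Gradients}

Let $\dom=[0,D]$, or let $\dom=\R$, in which case we put $D=\infty$. Write $\mathcal W$ for the distributions on $\dom$ with finite second moment, and $H=L^2(0,1)$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. In terms of quantile functions, the Wasserstein distance is $d_W(p,p')=\|F_p^{-1}-F_{p'}^{-1}\|$.

Consider a random time $T$ in an interval $\mathcal T$ and a random distribution $P\in\mathcal W$. The conditional Fr\'echet mean $\mu_\oplus(s)$ minimizes $p\mapsto\E[d_W^2(P,p)\mid T=s]$. Its quantile function and the conditional covariance operator are
\[
q_s=\E[F_P^{-1}\mid T=s],\qquad \Sigma_s=\Cov(F_P^{-1}\mid T=s),
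\]
and the conditional Fr\'echet variance is $\tr\Sigma_s$. Fix an interior point $t$ of $\mathcal T$. The Wasserstein temporal gradient is
\[
V_t=v\circ F_{\mu_\oplus(t)},\qquad v=\frac{\partial q_s}{\partial s}\Big|_{s=t}.
\]
If $\wh V$ is a tangent vector at an atomless distribution $\wh\nu$ and $\wh v=\wh V\circ F_{\wh\nu}^{-1}$, then the parallel transport of $\wh V$ to $\mu_\oplus(t)$ is $\wh v\circ F_{\mu_\oplus(t)}$. The error criterion of \citet{cm21} is its $L^2(\mu_\oplus(t))$ distance from $V_t$, which equals $\|\wh v-v\|$. We therefore work with $H$-valued estimators of $v$.

\subsection{Models and Minimax Risk}

The design is held fixed and satisfies
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} $T$ has a density that is continuous at $t$, with value $f>0$ there.
\end{enumerate}
A model is a family of conditional laws of $P$ given $T=s$, $s\in\mathcal T$. Fix positive constants $\sigma$, $M$ and $C$, with $7\sigma<D$. We use the following conditions, where $\|\cdot\|_{\tr}$ is the trace norm.
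\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For all $s$, $P$ is almost surely atomless given $T=s$, and $\tr\Sigma_s\le\sigma^2$.
\item\label{A2} The derivative $v$ exists in $H$, is bounded by $C$, and is $C$-Lipschitz on $(0,1)$.
\item\label{A3} $\|\Sigma_s-\Sigma_t\|_{\tr}\le C|s-t|$ for all $s$.
\end{enumerate}
Smoothness in time is measured in one of two ways.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $\|q_s-q_t-(s-t)v\|\le M(s-t)^2/2$ for all $s$.
\item\label{S2} Each $s\mapsto q_s(u)$ is twice differentiable, and $\int_0^1\sup_s|\partial_s^2q_s(u)|^2\dd u\le M^2$.
\end{enumerate}
Condition \ref{S2} implies \ref{S1}. Both \ref{S2} and the Lipschitz bound on $v$ are taken from assumption (A2) of \citet{cm21}. That assumption also requires joint differentiability and a bounded density for $\mu_\oplus$. Our upper bounds need neither, and our lower bound under \ref{S2} uses only infinitely differentiable models that have both properties.

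For $j=1,2$, let $\F_j$ be the class of models satisfying \ref{A1}, \ref{A2} and (S$j$), and let $\F_j^\circ$ be the subclass satisfying \ref{A3}. The minimax risk of a class $\F$ is
\[
R_n(\F)=\inf_{\wh v}\sup_{\F}\E\|\wh v-v\|^2,
\]
where the infimum runs over all estimators based on the data described next.

\section{Estimation and Theory}\label{sec:est}

\subsection{Distribution Estimation}

Let $(T_i,P_i)$, $i=1,\dots,n$, be independent copies of $(T,P)$. We observe the $T_i$, and assume
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} Either the $P_i$ are observed, or $D<\infty$ and we observe $m_i\ge m$ conditionally independent draws from each $P_i$, where the $m_i$ are nonrandom and $mn^{-2/5}\to\infty$.
\end{enumerate}
In the first case put $Y_i=F_{P_i}^{-1}$. In the second, let $Y_i$ be the empirical quantile function of the first $m$ draws from $P_i$. The conditional mean of $Y_i$ is a linear transform of $F_{P_i}^{-1}$, a fact used for barycenters by \citet{bgkl} and \citet{bhp26}. With a common $m$, this transform commutes with differentiation in time. The bias of $Y_i$ is therefore not amplified when we divide by a small time step.

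\subsection{Estimators of the Gradient}\label{sec:estimators}

Bandwidths $h$ will be constant multiples of $n^{-1/5}$. Put $x_i=(T_i-t)/h$ and $N=nhf$. By \ref{R1} and Bernstein's inequality on a grid, there is a sequence $\epsilon_n\to0$ such that the event
\[
E_n=\Big\{\big|N^{-1}\#\{i:x_i\in J\}-|J|\big|\le\epsilon_n\text{ for all intervals }J\subset[-3,3]\Big\}
\]
has probability $1-o(n^{-1})$. We define all estimators on $E_n$, for large $n$, and set them to zero otherwise.

Let $K(x)=\frac34(1-x^2)_+$, and let $\ell_i(s)$ be the weights of the local linear smoother at $s$ with kernel $K$ and bandwidth $h$. The local Fr\'echet fit $\wh\nu_\oplus(s)$ of \citet{pm19} minimizes $\sum_i\ell_i(s)\|Y_i-F_p^{-1}\|^2$ over $p\in\mathcal W$. Denote its quantile function by $\wh q_s$. The forward quotient of \citet{cm21} and its centered version are
\[
\wh v_+=\frac{\wh q_{t+h}-\wh q_t}{h},\qquad \wh v_1=\frac{\wh q_{t+h}-\wh q_{t-h}}{2h}.
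\]
Their equivalent kernels are $L_+(x)=K(x-1)-K(x)$ and $L_1(x)=[K(x-1)-K(x+1)]/2$. Note that
\[
L_1=\frac{2\varphi_1}{5I_1},\qquad\text{where}\quad\varphi_1(x)=x\left(1-\frac{|x|}2\right)_+,\quad I_1=\int\varphi_1^2=\frac8{15}.
\]
The function $\varphi_1$ will be the least favorable perturbation under \ref{S1}. Under \ref{S2} its corners at $\pm2$ are not allowed, and they are replaced by infinitely many shrinking parabolic arcs. The result is the classical trajectory of \citet{fuller}. We construct it in the appendix and verify the properties that we need.

\begin{lem}\label{lem:fuller}
There is an odd function $\varphi_2$, supported in $[-3,3]$ and with $1$-Lipschitz derivative, that has the following properties. Put $I_2=\int\varphi_2^2$ and $\Phi(x)=\int_x^\infty(y-x)\varphi_2(y)\dd y$ for $x\ge0$. Then $\varphi_2(x)=x-x^2/2$ and $\Phi(x)>0$ on $[0,1]$, and
\[
\int x\varphi_2(x)\dd x=\frac52I_2,\qquad 2\int_0^\infty|\Phi|=\frac32I_2,\qquad
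I_2=\frac4{15}+\frac{\sqrt{111+\sqrt{33}}}{40}\approx0.5368.
\]
\end{lem}

For a Lipschitz kernel $L$ supported in $[-3,3]$, define weights
\begin{equation}\label{eq:weights}
w_i(L)=N^{-1}\big[L(x_i)+(b_0+b_1x_i)\mathbf 1\{|x_i|\le3\}\big],
\end{equation}
where $b_0$ and $b_1$ are chosen so that $\sum_iw_i(L)=\int L$ and $\sum_iw_i(L)x_i=\int xL(x)\dd x$. Our third estimator is
\[
\wh v_2=\frac1h\sum_{i=1}^nw_i(L_2)Y_i,\qquad L_2=\frac{2\varphi_2}{5I_2}.
\]

\subsection{Asymptotic Theory}

For $j=1,2$, put
\[
h_j=\left(\frac{2\sigma^2}{3I_jM^2nf}\right)^{1/5},\qquad R_{n,j}^*=\frac35M^2h_j^2.
\]
Thus $R_{n,2}^*$ is the quantity \eqref{eq:headline}.

\begin{thm}\label{thm:main}
Assume \ref{R1} and \ref{D1}, and let $j\in\{1,2\}$. With $h=h_j$,
\begin{align}
\sup_{\F_j}\E\|\wh v_j-v\|^2&\le(1+o(1))R_{n,j}^*,\label{eq:upper}\\
R_n(\F_j)\ge R_n(\F_j^\circ)&\ge\left(1-\frac{7\sigma}D+o(1)\right)R_{n,j}^*.\label{eq:lower}
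\end{align}
In particular, for $\dom=\R$ we have $R_n(\F_j)/R_{n,j}^*\to1$, and $\wh v_j$ is asymptotically minimax among all estimators.
\end{thm}

The exact constant also holds for sampled distributions on growing intervals, if $D\to\infty$ and $D^4/m\to0$. Indeed, $D$ enters the proof of \eqref{eq:upper} only through $D^2m^{-1/2}\to0$, and the classes increase with $D$.

The three estimators have the same worst-case bias under \ref{S2}, which makes them easy to compare.

\begin{cor}\label{cor:compare}
Assume \ref{R1} and \ref{D1}. Let $(\wh v,L)$ be $(\wh v_+,L_+)$, $(\wh v_1,L_1)$ or $(\wh v_2,L_2)$, and let $h$ be any constant multiple of $n^{-1/5}$. Then
\begin{equation}\label{eq:risk}
\sup_{\F_2}\E\|\wh v-v\|^2=(1+o(1))\left[\frac9{25}M^2h^2+\frac{\sigma^2}{nfh^3}\int L^2\right],
\end{equation}
where $\int L^2$ equals $63/80$, $3/10$ and $4/(25I_2)$, respectively.
\end{cor}

The same arguments apply to the conditional Fr\'echet mean itself. For real-valued responses, \citet{fan93} obtained the upper bound below, with a lower bound that is smaller by a fixed factor.

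\begin{cor}\label{cor:mean}
Assume \ref{R1}, let $D<\infty$, and let the $P_i$ be observed. With $h^5=15\sigma^2/(M^2nf)$,
\[
\sup_{\F_1}\E\,d_W^2(\wh\nu_\oplus(t),\mu_\oplus(t))\le(1+o(1))\frac{M^2h^4}{20}.
\]
Every estimator of $\mu_\oplus(t)$ has maximal risk at least $(1-7\sigma/D+o(1))M^2h^4/20$ over $\F_1^\circ$.
\end{cor}

\subsection{The Effect of a Bounded Domain}\label{sec:bounded}

The factor $1-7\sigma/D$ comes from a model whose noise is spread evenly over roughly $D/\sigma$ directions. No random distribution on $[0,D]$ can spread its noise much further.

\begin{thm}\label{thm:rank}
Let $P$ be any random distribution on $[0,D]$, let $\Sigma=\Cov(F_P^{-1})$, and suppose that $\varsigma^2=\tr\Sigma>0$. Then
\[
\frac{(\tr\Sigma)^2}{\tr(\Sigma^2)}\le1100\,\frac D\varsigma.
\]
For every $\varsigma\in(0,D/7)$ there is a $P$ with smooth positive densities and Fr\'echet variance $\varsigma^2$ for which the left side is at least $D/(7\varsigma)$.
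\end{thm}

To exploit this bound, fix once and for all a smooth probability density $\chi$ supported in $[1/2,1]$. Take $h=h_j$ and put
\[
W_n=\frac1{Mh^2}\sum_{i=1}^nw_i(\chi'')Y_i,\qquad\gamma=\frac{3I_j}2\int(\chi'')^2.
\]
The statistic $W_n$ is a noisy measurement of the second time derivative of $q_s/M$. Let $\sigma^2\wh S$ be the sample covariance operator of the $Y_i$ with $|x_i|\le1$. For $\eta>0$, define
\begin{equation}\label{eq:nonlinear}
\wt v_j=\wh v_j+\frac35\eta Mh\Big[(\|W_n\|^2-1-\gamma)W_n-(2\gamma-1)\wh SW_n\Big].
\end{equation}

\begin{thm}\label{thm:nonlinear}
There are absolute constants $\eta,c_0>0$ such that, under \ref{R1} and \ref{D1}, for $D<\infty$ and $j=1,2$,
\[
\sup_{\F_j^\circ}\E\|\wt v_j-v\|^2\le\left(1-\frac{c_0\sigma}D+o(1)\right)R_{n,j}^*.
\]
Consequently,
\[
1-\frac{7\sigma}D\le\liminf_{n\to\infty}\frac{R_n(\F_j^\circ)}{R_{n,j}^*}\le\limsup_{n\to\infty}\frac{R_n(\F_j^\circ)}{R_{n,j}^*}\le1-\frac{c_0\sigma}D.
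\]
\end{thm}

\begin{rem}
Take bounded real responses with the same smoothness and variance conditions. The proof of Theorem~\ref{thm:nonlinear} applies with $H=\R$ up to \eqref{eq:gain}, where now $S\in[0,1]$ and $S^2+1-S\ge3/4$. The correction then saves at least the fraction $9\eta/20$ of $R_{n,j}^*$, whatever the bound on the responses. Thus, for small $\sigma/D$, the distributional problem has a strictly larger minimax constant than the real-valued one.
\end{rem}

All results are proved in the appendix.

\section{Implications for Implementation}\label{sec:impl}

The bracket in \eqref{eq:risk} is smallest when $h^5=25\sigma^2\int L^2/(6M^2nf)$, and its minimum is $3M^2h^2/5$. The number of distributions needed for a given accuracy is therefore proportional to $\int L^2$. Table~\ref{tab} lists the resulting constants.

\begin{table}[ht]
\centering
\caption{Asymptotic performance over $\F_2$. Bandwidths are in units of $[\sigma^2/(M^2nf)]^{1/5}$ and risks in units of $M^{6/5}[\sigma^2/(nf)]^{2/5}$.}\label{tab}
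\begin{tabular}{lccc}
\toprule
Estimator & Best bandwidth & Maximal risk & Relative sample size\\
\midrule
Fuller kernel, $\wh v_2$ & 1.044 & 0.6543 & 1\\
Centered quotient, $\wh v_1$ & 1.046 & 0.6560 & 1.006\\
Forward quotient, $\wh v_+$ & 1.268 & 0.9651 & 2.642\\
\bottomrule
\end{tabular}
\end{table}

The Epanechnikov kernel and a step equal to the bandwidth are thus nearly the best possible choices, provided that the quotient is centered. Centering costs nothing at an interior time and divides the required sample size by $21/8$. If, for example, $\sigma/D=0.01$, no method can reduce the asymptotic maximal risk of $\wh v_1$ by more than $7.3\%$.

These statements concern bandwidths that depend on $M$, $\sigma$ and $f$, and we make no claim about cross validation. The estimator \eqref{eq:nonlinear} serves to identify the order $\sigma/D$. We have not determined the best coefficient of $\sigma/D$.

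\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section*{Appendix: Derivations}
\setcounter{subsection}{0}

We write $\E_*$ for expectation given $T_1,\dots,T_n$. In the upper bounds, all $o$ and $O$ terms are uniform over the class of models and over designs in $E_n$. By \ref{A2}, the complement of $E_n$ contributes only $o(n^{-1})$ to the risk of a gradient estimator.

\subsection{Proof of Lemma~\ref{lem:fuller}}

Let $\lambda\approx0.2421$ be the root in $(0,1)$ of $\lambda+\lambda^{-1}=(3+\sqrt{33})/2$, so that $\lambda^4-3\lambda^3-4\lambda^2-3\lambda+1=0$. On $[0,1]$ put
\[
G(y)=c_1y+\frac{c_2y^2}2+\frac{c_3y^3}6-\frac{y^4}{24},
\]
where
\[
c_1=\frac{1-3\lambda+\lambda^2}{6(1+\lambda^2)(1+\lambda^3)},\qquad
c_2=-\frac{1-\lambda}{2(1+\lambda)(1+\lambda^2)},\qquad c_3=\frac1{1+\lambda}.
\]
Substitution gives $G^{(l)}(1)=-\lambda^{4-l}G^{(l)}(0)$ for $l=1,2,3$, and the quartic equation gives $G(1)=0$. Hence
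\[
24G(y)=y(1-y)\big[y^2-(4c_3-1)y+24c_1\big].
\]
Since $\lambda<1/3$, the last factor decreases on $[0,1]$. Its value at $1$ is $-24G'(1)=24\lambda^3c_1>0$, so $G>0$ on $(0,1)$.

Extend $G$ to $[0,1/(1-\lambda))$ by $G(1+\lambda y)=-\lambda^4G(y)$, and by zero beyond. By the matching conditions, $G'''$ is Lipschitz and $G''''=-\sign G$ almost everywhere. Let $p=(c_3^2+2c_2)^{1/2}\approx0.2679$, so that $0<p<c_3<1$ and $G''(y)=[p^2-(y-c_3)^2]/2$ on $[0,1]$. For $x\ge0$ define
\[
\Phi(x)=p^{-4}G(c_3-p+px),\qquad\varphi_2(x)=\Phi''(x),
\]
and extend $\varphi_2$ as an odd function. Then $\Phi>0$ and $\varphi_2(x)=x-x^2/2$ on $[0,1]$. The support ends at $1+2\lambda/[p(1-\lambda^2)]\approx2.92$.

The Lipschitz function $\Phi'\Phi'''-(\Phi'')^2/2+|\Phi|$ has derivative zero almost everywhere and vanishes for large $x$. Therefore
\begin{equation}\label{eq:energy}
\Phi'\Phi'''-\tfrac12(\Phi'')^2+|\Phi|=0\quad\text{on }[0,\infty).
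\end{equation}
We integrate by parts, using $\Phi''(0)=0$ and $\Phi'''(0)=1$. This gives
\[
\frac{I_2}2=-\int_0^\infty\Phi'\Phi'''=\Phi(0)-\int_0^\infty|\Phi|.
\]
Integrating \eqref{eq:energy} now yields $\int_0^\infty|\Phi|=3I_2/4$, and hence $\int x\varphi_2(x)\dd x=2\Phi(0)=5I_2/2$.

It remains to evaluate $I_2=4\Phi(0)/5$. By \eqref{eq:energy} at zero,
\[
\Phi(0)=-\Phi'(0)=\tfrac13-\Phi'(1)=\tfrac13-G'(c_3)/p^3.
\]
Put $\zeta=(1-\lambda^2)/[2(1+\lambda^2)]$ and $\kappa=(15+\sqrt{33})/48$. The definition of $\lambda$ gives
\[
\zeta^2=\frac{\sqrt{33}-1}{24},\qquad p^2=c_3^2(1-2\zeta),\qquad G'(c_3)=c_3^3(\kappa-\zeta)<0.
\]
Comparing the even and the odd powers of $\zeta$ on the two sides verifies that $1024(\zeta-\kappa)^2=(111+\sqrt{33})(1-2\zeta)^3$. Thus $\Phi(0)=1/3+(111+\sqrt{33})^{1/2}/32$, as required.\qed

\subsection{Proof of the Upper Bound \eqref{eq:upper}}\label{app:upper}

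\textit{The responses.} We first show that there is a linear contraction $B$ of $H$ with
\begin{equation}\label{eq:B}
\E[Y_i\mid T_i=s]=Bq_s,\qquad\|Bv-v\|=o(h),\qquad\sup_s\|\Cov(Y_i\mid T_i=s)-\Sigma_s\|_{\tr}=o(1).
\end{equation}
If the $P_i$ are observed, $B$ is the identity. Otherwise we may write $Y_i=F_{P_i}^{-1}\circ U_i$, where $U_i$ is the empirical quantile function of $m$ uniform variables independent of $(T_i,P_i)$. Put $(B\phi)(u)=\E\phi(U_i(u))$. The first claim follows from independence, and $\|B\phi\|^2\le\E\|\phi\circ U_i\|^2=\|\phi\|^2$. The mean of the Cram\'er--von Mises statistic gives $\E\|U_i-\mathrm{id}\|^2=1/(6m)$, so $\|Bv-v\|^2\le C^2/(6m)=o(h^2)$. Finally, if $\wh F_i$ is the empirical distribution function of the $m$ draws,
\[
\E\big[\|Y_i-F_{P_i}^{-1}\|^2\mid T_i,P_i\big]\le D\int_0^D\E\big[|\wh F_i(x)-F_{P_i}(x)|\mid T_i,P_i\big]\dd x\le\frac{D^2}{2\sqrt m}.
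\]
The third claim follows from this, \ref{A1} and $\|y\otimes y-z\otimes z\|_{\tr}\le\|y-z\|(\|y\|+\|z\|)$.

\medskip\noindent\textit{The weights.} On $E_n$, integration by parts shows that $N^{-1}\sum_{|x_i|\le3}\phi(x_i)\to\int_{-3}^3\phi$. The convergence is uniform over real or $H$-valued functions $\phi$ with bounded supremum and Lipschitz norms. Say that weights $w_i$ \emph{represent} $L$ if, uniformly in $i$,
\[
w_i=N^{-1}\big[L(x_i)+o(1)\mathbf 1\{|x_i|\le3\}\big],\qquad\sum_iw_i=\int L,\qquad\sum_iw_ix_i=\int xL(x)\dd x.
\]
The weights \eqref{eq:weights} represent $L$, because the linear system for $(b_0,b_1)$ has matrix tending to $\mathrm{diag}(6,18)$ and right side tending to zero.

For $s\in\{t-h,t,t+h\}$, convergence of the kernel moments gives $\ell_i(s)=N^{-1}K((T_i-s)/h)(1+o(1))$. These weights are nonnegative, so $\wh q_s=\sum_i\ell_i(s)Y_i$. They also reproduce affine functions. Hence each of the three estimators has the form $\wh v=h^{-1}\sum_iw_iY_i$, where the $w_i$ represent its kernel $L$, and $\int L=0$, $\int xL(x)\dd x=1$. Put
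\[
g(x)=\frac{B(q_{t+hx}-q_t-hxv)}{Mh^2},\qquad|x|\le3.
\]
By \eqref{eq:B},
\begin{equation}\label{eq:bv}
\E_*\wh v=Bv+Mh\sum_iw_ig(x_i),\qquad
\E_*\|\wh v-\E_*\wh v\|^2=\frac1{h^2}\sum_iw_i^2\big(\tr\Sigma_{T_i}+o(1)\big),
\end{equation}
and $\sum_iw_i^2=(1+o(1))N^{-1}\int L^2$.

\medskip\noindent\textit{The bias.} We record the bias in a form that will also serve for Theorem~\ref{thm:nonlinear}. Let $w_i$ represent $L_j$ and let $w_i'$ represent $\chi''$. For a model in $\F_j$, we claim that
\begin{equation}\label{eq:rep}
\sum_iw_ig(x_i)=\frac35\int a\dd\pi+o(1),\qquad\sum_iw_i'g(x_i)=\int\omega a\dd\pi+o(1).
\end{equation}
Here $\pi$ is a probability measure on $[-3,3]$, $a$ takes values in the unit ball of $H$, and $\omega$ is a real function, bounded by an absolute constant, with $\int\omega\dd\pi=1$.

For $j=1$ we have $\|g(x)\|\le x^2/2$. Take $a(x)=2g(x)/(x|x|)$ for $x\ne0$, let $\pi$ have mass proportional to $|L_1(x_i)|x_i^2$ at $x_i$, and let $\omega$ be proportional to $\chi''/L_1$ on $[1/2,1]$ and zero elsewhere. Then \eqref{eq:rep} follows from
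\[
\frac1N\sum_i|L_1(x_i)|\frac{x_i^2}2\to\frac35,\qquad\frac1N\sum_i\chi''(x_i)\frac{x_i^2}2\to1.
\]
For $j=2$, the function $g$ has a $1$-Lipschitz derivative and $g(0)=g'(0)=0$. The two sums are then within $o(1)$ of
\[
\int L_2g=\frac2{5I_2}\int\Phi g''\qquad\text{and}\qquad\int\chi''g=\int\chi g'',
\]
where $\Phi(x)=-\Phi(-x)$ for $x<0$. By Lemma~\ref{lem:fuller}, we may take $\mathrm d\pi=2|\Phi|\dd x/(3I_2)$, $a=\sign(\Phi)g''$, and $\omega=3I_2\chi/(2\Phi)$ on $[1/2,1]$, with $\omega=0$ elsewhere.

By \eqref{eq:B}--\eqref{eq:rep} and $\int L_j^2=4/(25I_j)$, the risk of $\wh v_j$ over $\F_j$ is at most
\[
(1+o(1))\left[\frac9{25}M^2h^2+\frac{4\sigma^2}{25I_jnfh^3}\right].
\]
At $h=h_j$ the bracket is $(9/25+6/25)M^2h_j^2=R_{n,j}^*$.\qed

\subsection{Proof of the Lower Bound \eqref{eq:lower}}\label{app:lower}

We need a quantitative form of the near-optimality of linear shrinkage on spheres. The inequality for $\varrho$ in its proof is a standard bound for ratios of Bessel functions \citep[cf.][]{amos}.

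\begin{lem}\label{lem:sphere}
Let $k\ge2$ and $r^2=k\tau>0$. Let $\theta$ be uniform on the sphere of radius $r$ in $\R^k$, and let $X\mid\theta$ be normal with mean $\theta$ and identity covariance. The Bayes risk for $\theta/r$ under squared error is at least $(1-1/k)/(1+\tau)$.
\end{lem}

\begin{proof}
Let $y(z)=\E\exp(z\theta_1/r)$ and $\varrho=y'/y$, so that $0\le\varrho<1$ for $z\ge0$. The function $x\mapsto y(|x|)$ on $\R^k$ equals its own Laplacian, which means that $y''+(k-1)y'/z=y$. Since $\log y$ is convex,
\[
0\le\varrho'=1-\varrho^2-\frac{(k-1)\varrho}z,\qquad\text{and hence}\qquad\frac{(k-1)^2\varrho^2}{(1-\varrho^2)^2}\le z^2.
\]
The posterior mean of $\theta/r$ has length $\varrho(r|X|)$. The Bayes risk is therefore $1-b$, where $b=\E\varrho(r|X|)^2$. By Jensen's inequality for the convex function $x/(1-x)^2$,
\[
\frac{(k-1)^2b}{(1-b)^2}\le r^2\E|X|^2=k^2\tau(1+\tau).
\]
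If $b\ge\tau/(1+\tau)$, this gives $1-b\ge(1-1/k)/(1+\tau)$. Otherwise $1-b>1/(1+\tau)$.
\end{proof}

It suffices to treat $D<\infty$, since the classes on $\R$ contain those on every $[0,D]$. Let $k$ be the largest integer strictly below $D/(\sqrt{12}\sigma)$. Then $k\ge2$ and $k\ge D/(7\sigma)$. The square of $\min(u,1-u)$ has integral $1/12>(k\sigma/D)^2$. Smoothing and rescaling this function gives a smooth $\psi$, compactly supported in $(0,1)$, with $\sup|\psi'|<1$ and $\int\psi^2=(k\sigma/D)^2$. The functions $\psi_l(u)=(D/k)\psi(ku-l+1)$, $l=1,\dots,k$, have disjoint supports and $\|\psi_l\|^2=\sigma^2/k$. For every $\xi\in\{-1,1\}^k$,
\begin{equation}\label{eq:model}
F_P^{-1}(u)=Du+\sum_{l=1}^k\xi_l\psi_l(u)
\end{equation}
defines a distribution with a smooth positive density on $[0,D]$.

Let $\varphi\ne0$ be a compactly supported Lipschitz function that is differentiable at zero. Put
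\[
\tau=\frac{nfM^2h^5}{\sigma^2}\int\varphi^2,\qquad r^2=k\tau,\qquad
z(s)=\frac{\varphi((s-t)/h)}{(N\int\varphi^2)^{1/2}}.
\]
Note that $\tau$ does not depend on $n$. For $|\theta|=r$ and large $n$, let the signs $\xi_l$ be independent given $T=s$, with means $\theta_lz(s)$. Then
\begin{equation}\label{eq:flow}
q_s=D\,\mathrm{id}+Mh^2\varphi\Big(\frac{s-t}h\Big)e_\theta,\qquad
e_\theta=\sum_{l=1}^k\frac{\theta_l}r\frac{\psi_l}{\|\psi_l\|},\qquad v=Mh\varphi'(0)e_\theta,
\end{equation}
and $\Sigma_s=\sum_l(1-\theta_l^2z(s)^2)\psi_l\otimes\psi_l$. Condition \ref{A1} holds. Conditions \ref{A2} and \ref{A3} hold for large $n$, as the relevant constants are $O(h)$ and $O(1/(Nh))$. Since $\|e_\theta\|=1$, condition \ref{S1} holds if $|\varphi(x)-\varphi(0)-x\varphi'(0)|\le x^2/2$, and \ref{S2} holds if $\varphi$ is smooth with $|\varphi''|\le1$.

Give $\theta$ the uniform prior $\Pi$ on its sphere. We claim that every sequence of estimators $\wh e$ satisfies
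\begin{equation}\label{eq:direction}
\liminf_{n\to\infty}\int\E_\theta\|\wh e-e_\theta\|^2\dd\Pi(\theta)\ge\frac{1-1/k}{1+\tau}\ge\frac{1-7\sigma/D}{1+\tau}.
\end{equation}
The law of the data given the pairs $(T_i,\xi_i)$ is free of $\theta$, so we may suppose that these pairs are observed. Put $z_i=z(T_i)$. Then $\max_i|z_i|\to0$, and $\sum_iz_i^2\to1$ in probability. Under $\theta=0$, the likelihood ratio satisfies, uniformly on the sphere,
\[
\mathcal L_n(\theta)=\prod_{i,l}(1+\theta_lz_i\xi_{il})=\exp\Big(\theta^\top\sum_iz_i\xi_i-\frac{r^2}2+o_p(1)\Big),
\]
and $\sum_iz_i\xi_i$ converges in law to a standard normal vector. The Bayes risk for $e_\theta$ is
\[
\E_0\left[\int\mathcal L_n\dd\Pi-\frac{|\int(\theta/r)\mathcal L_n\dd\Pi|^2}{\int\mathcal L_n\dd\Pi}\right].
\]
The bracket is nonnegative and converges in law to the same expression in the experiment of Lemma~\ref{lem:sphere}. Fatou's lemma gives \eqref{eq:direction}.

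Now take $h=h_j$. For $j=1$, choose $\varphi=\varphi_1$. Then $\varphi'(0)=1$ and $\tau=2/3$, so \eqref{eq:flow} and \eqref{eq:direction} give \eqref{eq:lower}. For $j=2$, let $\varphi$ be a mollification of $\varphi_2$. Then $|\varphi''|\le1$ and $\tau\le2/3$, and $\varphi'(0)$ can be taken arbitrarily close to $1$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
The values of $\int L^2$ follow from $\int K^2=3/5$ and $\int K(x)K(x-1)\dd x=33/160$. The upper bounds for $\wh v_1$ and $\wh v_2$ were proved in Section~\ref{app:upper}. For $\wh v_+$, let $Z$ have density $K$. Taylor's formula gives $\int L_+g=\int\Phi_+g''$, where
\[
\Phi_+(x)=\begin{cases}\E(Z+1-x)_+-\E(Z-x)_+\ge0,&x>0,\\ \E(x-Z-1)_+-\E(x-Z)_+\le0,&x<0.\end{cases}
\]
Applying the same formula to $x|x|/2$ shows that $\int|\Phi_+|=\E(Z+1)^2/2=3/5$. The upper bound now follows from \eqref{eq:bv}.

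For the reverse inequalities, use the model \eqref{eq:flow} with a fixed $\theta$. In that model $\tr\Sigma_s\to\sigma^2$ uniformly in $s$, $\|Be_\theta\|\to1$, and $g(x)=[\varphi(x)-\varphi(0)-x\varphi'(0)]Be_\theta$. By \eqref{eq:bv}, we need only find smooth compactly supported $\varphi$ with $|\varphi''|\le1$ and $|\int L\varphi-\varphi'(0)|$ arbitrarily close to $3/5$. For $L_2$, mollify $\varphi_2$. For $L_1$ and $L_+$, mollify a compactly supported function with $1$-Lipschitz derivative that equals $x|x|/2$ on $[-3,3]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
The weights $\ell_i(t)$ represent $K$. On $E_n$, the conditional bias of $\wh q_t$ therefore has norm at most $(1+o(1))Mh^2/10$. Its conditional variance is at most $(1+o(1))3\sigma^2/(5N)=(1+o(1))M^2h^4/25$. Off $E_n$ the loss is at most $D^2$. This proves the upper bound. For the lower bound, take $\varphi(x)=(1-x^2)_+/2$ in \eqref{eq:flow}. Then $\int\varphi^2=4/15$, $\tau=4$ and $q_t=D\,\mathrm{id}+Mh^2e_\theta/2$, and \eqref{eq:direction} gives the claim.
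\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

The second assertion follows from \eqref{eq:model} with $\sigma=\varsigma$ and independent symmetric signs, for which the ratio equals $k$.

For the first, we use monotonicity to show that a large deviation of $F_P^{-1}$ from its mean persists over an interval. Extend $F_P^{-1}$ by $0$ on $(-\infty,0]$ and by $D$ on $[1,\infty)$. Put $q=\E F_P^{-1}$ and $Z=F_P^{-1}-q$, so that $Z=0$ outside $(0,1)$. For $u\in(0,1)$, let
\[
\Lambda(u)=\sup_{u'\ne u}\frac{q(u')-q(u)}{u'-u}\ge D.
\]
The measure $\mathrm dq$ has mass $D$. The weak type inequality for the uncentered maximal function on the line gives $|\{\Lambda>y\}|\le2D/y$. Hence
\[
\int_0^1\left(\frac{\Lambda}{2D}\right)^{2/3}\le\int_0^1x^{-2/3}\dd x=3.
\]
Define, almost everywhere, a threshold $\vartheta=(\varsigma/9)(\Lambda/(2D))^{1/3}$ and a length $r=2\vartheta/\Lambda$. Then
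\[
\|\vartheta\|\le\frac{\sqrt3}9\varsigma<\frac\varsigma5,\qquad\int_0^1\frac{\mathrm du}{r(u)}\le\frac{27D}\varsigma.
\]
For $\phi\in H$, extended by zero, put
\[
(A_\pm\phi)(u)=\frac1{r(u)}\int_0^{r(u)}\phi(u\pm y)\dd y.
\]
These are nonrandom operators on $H$ with $\|A_\pm\|_{\mathrm{HS}}^2\le27D/\varsigma$. They are dominated by the one-sided Hardy--Littlewood maximal operators, whose $L^2$ norm is $2$, so $\|A_\pm\|_{\mathrm{op}}\le2$.

Since $F_P^{-1}$ is nondecreasing, $Z(u+y)\ge Z(u)-\Lambda(u)y$ and $Z(u-y)\le Z(u)+\Lambda(u)y$ for $y>0$. Averaging over $0<y<r(u)$ gives $A_-Z-\vartheta\le Z\le A_+Z+\vartheta$, and so
\[
|Z|\le\vartheta+\big[(A_+Z)^2+(A_-Z)^2\big]^{1/2}.
\]
By Minkowski's inequality,
\[
\frac{16}{25}\varsigma^2\le\sum_\pm\E\|A_\pm Z\|^2=\sum_\pm\tr(A_\pm^*A_\pm\Sigma)
\le\sum_\pm\|A_\pm\|_{\mathrm{op}}\|A_\pm\|_{\mathrm{HS}}\|\Sigma\|_{\mathrm{HS}}
\le4\left(\frac{27D}\varsigma\right)^{1/2}\|\Sigma\|_{\mathrm{HS}}.
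\]
The result follows because $27(25/4)^2<1100$.\qed

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

Fix a model in $\F_j^\circ$ and a design in $E_n$. With the notation of \eqref{eq:rep}, put
\[
\alpha=\int a\dd\pi,\qquad\beta=\int\omega a\dd\pi,\qquad S=\Sigma_t/\sigma^2,
\]
and let $\Psi(w)=(\|w\|^2-1-\gamma)w-(2\gamma-1)Sw$. Let $(X,W)$ be Gaussian in $H\times H$ with mean $(\alpha,\beta)$ and covariance
\begin{equation}\label{eq:cov}
\begin{pmatrix}2/3&-1\\-1&\gamma\end{pmatrix}\otimes S.
\end{equation}
The matrix arises below as a limit of Gram matrices, so it is positive semidefinite. We will prove that
\begin{equation}\label{eq:gauss}
\E_*\|\wt v_j-v\|^2=R_{n,j}^*\Big[\tfrac35\E\|X+\eta\Psi(W)\|^2+o(1)\Big],
\end{equation}
and that, for a sufficiently small absolute constant $\eta>0$,
\begin{equation}\label{eq:gain}
\E\|X+\eta\Psi(W)\|^2\le\tfrac53-\eta\big[\tr(S^2)+1-\tr S\big].
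\end{equation}
Theorem~\ref{thm:rank} gives $\tr(S^2)\ge(\tr S)^{5/2}\sigma/(1100D)$. Distinguishing the cases $\tr S\ge1/2$ and $\tr S<1/2$, we see that the bracket in \eqref{eq:gain} is at least $\sigma/(6300D)$. Thus \eqref{eq:gauss} and \eqref{eq:gain}, together with \eqref{eq:lower}, prove the theorem.

\begin{proof}[Proof of \eqref{eq:gauss}]
Let $w_i$ be the weights of $\wh v_j$, and put $X_n=5(\wh v_j-v)/(3Mh)$ and $Z_i=Y_i-\E_*Y_i$. By \eqref{eq:B}--\eqref{eq:rep},
\[
(X_n,W_n)=(\alpha,\beta)+o(1)+\sum_i(d_iZ_i,d_i'Z_i),\qquad d_i=\frac{5w_i}{3Mh^2},\quad d_i'=\frac{w_i(\chi'')}{Mh^2},
\]
where the $o(1)$ term is nonrandom given the design. Since $\sigma^2/(NM^2h^4)=3I_j/2$, there are $O(N)$ nonzero coefficients, each of size $O(N^{-1/2})$. Moreover,
\[
\sigma^2\sum_id_i^2\to\frac23,\qquad\sigma^2\sum_i(d_i')^2\to\gamma,\qquad
\sigma^2\sum_id_id_i'\to\int\varphi_j\chi''=\int\varphi_j''\chi=-1.
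\]

The function $F(x,w)=\|x+\eta\Psi(w)\|^2$ is a polynomial of degree six on $H\times H$, whose multilinear coefficients have uniformly bounded norms. Following Lindeberg's method, replace the $Z_i$ one at a time by independent centered Gaussian vectors with covariance $\Sigma_t$. As $\|Z_i\|\le D$, all the intermediate sums have uniformly bounded moments of each order, by the Marcinkiewicz--Zygmund inequality in Hilbert space.

In each replacement, expand $F$ about the sum with the $i$th term omitted. The first-order terms have mean zero. The means of the second-order terms differ by
\[
O(N^{-1})\|\Cov(Y_i\mid T_i)-\Sigma_t\|_{\tr}=o(N^{-1}),
\]
by \eqref{eq:B} and \ref{A3}. The higher-order terms are $O(N^{-3/2})$. The total change in the expectation is therefore $o(1)$. The resulting Gaussian vector can be coupled to $(X,W)$ through the square roots of the two $2\times2$ matrices, so that their difference tends to zero in every moment. Hence $\E_*F(X_n,W_n)=\E F(X,W)+o(1)$.

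Finally, $\sigma^2\wh S$ is the sample covariance of $(2+o(1))N$ independent bounded vectors. Their means differ by $O(h)$, and their covariances are within $o(1)$ of $\Sigma_t$ in trace norm. Thus $\E_*\|\wh S-S\|_{\mathrm{HS}}^2=o(1)$, and boundedness gives the same for the fourth moment. By the Cauchy--Schwarz inequality, $\E_*\|(\wh S-S)W_n\|^2=o(1)$. Since
\[
\frac{5(\wt v_j-v)}{3Mh}=X_n+\eta\Psi(W_n)-\eta(2\gamma-1)(\wh S-S)W_n
\]
and $(3Mh/5)^2=3R_{n,j}^*/5$, we obtain \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gain}]
All implied constants in this proof are absolute. Put
\[
\delta=1-\|\alpha\|^2,\qquad\varepsilon=\delta+1-\tr S\in[0,2],\qquad\rho=\ip\beta{S\beta},\qquad s_2=\tr(S^2).
\]
Then $\E\|X\|^2=\|\alpha\|^2+\frac23\tr S\le\frac53-\frac23\varepsilon$.

We first show that $\beta$ is close to $\alpha$ when the bias is nearly maximal. We have $\beta-\alpha=\int\omega(a-\alpha)\dd\pi$ and $\int\|a-\alpha\|^2\dd\pi\le\delta$. The function $\ip{a-\alpha}\alpha$ is at most $\delta$ and has mean zero under $\pi$, so its $L^1(\pi)$ norm is at most $2\delta$. As $\omega$ is bounded,
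\begin{equation}\label{eq:stable}
\|\beta-\alpha\|^2=O(\varepsilon),\qquad\ip{\beta-\alpha}\alpha=O(\varepsilon).
\end{equation}
In particular $\|\beta\|^2=1+O(\varepsilon)$, so $U=\|W\|^2-1-\gamma$ has mean $O(\varepsilon)$.

Computing Gaussian moments from \eqref{eq:cov} in an eigenbasis of $S$ gives
\begin{align*}
\Cov(\ip XW,U)&=2\gamma\ip\alpha{S\beta}-2\rho-2\gamma s_2,&\E\ip X{SW}&=\ip\alpha{S\beta}-s_2,\\
\mathrm{Var}(U)&=4\gamma\rho+2\gamma^2s_2,&\E\|SW\|^2&\le\rho+\gamma s_2,
\end{align*}
where the inequality uses $\|S\|_{\mathrm{op}}\le1$. By \eqref{eq:stable},
\[
\ip\alpha{S\beta}=\rho-\ip{\beta-\alpha}{S\beta}\le\tfrac32\rho+O(\varepsilon).
\]
Since $\E\ip XW\,\E U=O(\varepsilon)$, it follows that
\[
\E\ip X{\Psi(W)}=\ip\alpha{S\beta}-2\rho-s_2+O(\varepsilon)\le-\tfrac12\rho-s_2+O(\varepsilon).
\]
A Gaussian polynomial $U$ of degree at most two satisfies $(\E U^4)^{1/2}\le9\E U^2$, by hypercontractivity \citep[Chapter~5]{janson}. As $\E\|W\|^4=O(1)$,
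\[
\E\|\Psi(W)\|^2\le2(\E U^4)^{1/2}(\E\|W\|^4)^{1/2}+2(2\gamma-1)^2\E\|SW\|^2=O(\rho+s_2+\varepsilon).
\]
Altogether, for an absolute constant $C_0$,
\[
\E\|X+\eta\Psi(W)\|^2\le\tfrac53-\tfrac23\varepsilon-\eta\rho-2\eta s_2+C_0\eta\varepsilon+C_0\eta^2(\rho+s_2+\varepsilon).
\]
With $\eta=2/[3(C_0+2)]$, the right side is at most $\frac53-\eta(s_2+\varepsilon)$. This implies \eqref{eq:gain}.
\end{proof}

\end{document}
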